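# Square-Root Competitive Ratios for Geographical Load Balancing with Look-Ahead

Claude

*Autonomous unpublished manuscript*

***Abstract*—An operator of $S$ data centers must decide online how much capacity to keep active in each. It pays a convex operating cost and a linear cost for switching capacity on, and it sees the costs $w$ slots ahead. Lin, Liu, Wierman and Andrew proved that Averaging Fixed Horizon Control is $(1+\rho)$-competitive, where $\rho$ is the largest ratio of a server's switching cost to its idle cost over $w+1$ slots. We work in their general model, with real-valued capacities, exact predictions and positive idle costs. For $1\le\rho\le S$ we give a deterministic algorithm with competitive ratio $\sqrt{(\rho/8)\ln(S/\rho)}+O(\sqrt\rho+\ln(S/\rho))$. For general convex costs we prove a lower bound, valid also for randomized algorithms, that matches this up to the error term. The leading constant is therefore exact when $\ln S\ll\rho\ll S$. For all $0<\rho\le S$, the optimal ratio is $1+\Theta(\min\{\rho,\sqrt{\rho\ln(eS/\rho)}\})$. We do not bound the running time of the algorithm.**

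## I. Introduction

A service spread over many data centers can save energy by moving work to the sites where power is cheap or renewable, and putting servers elsewhere to sleep. Waking a server is costly, however, and demand and prices can be forecast only briefly. The operator must therefore pay for capacity before knowing whether it will remain useful.

Lin, Liu, Wierman and Andrew [1] formulated this geographical load balancing problem as online convex optimization with switching costs. Suppose that a server at data center $s\in\{1,\dots,S\}$ costs $\beta_s$ to wake and at least $e_{0,s}$ per slot to run, and that costs are known $w$ slots ahead. Their main result [1, Theorem 6] is that Averaging Fixed Horizon Control (AFHC) is $(1+\rho)$-competitive, where

$$\rho=\max_s\frac{\beta_s}{(w+1)e_{0,s}}.$$

This guarantee is strong when forecasts are long. It weakens linearly as idle servers become cheap, as they do when power is plentiful.

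Later work extended the fixed horizon approach to noisy predictions [2] and non-convex costs [3], and obtained stronger guarantees for strongly convex costs [4]. For linear costs with covering constraints, entropic regularization is $O(\log S)$-competitive [5]. Shi, Lin and Jiao [6] combined it with look-ahead, and proved a lower bound of $1+\Omega(\min\{\rho,\log S\})$. Packing constraints can be added if they may be violated slightly [7]. For arbitrary convex costs, algorithms for chasing convex functions are $O(S)$-competitive without look-ahead [8], [9], and linear dependence on the dimension is necessary for unrestricted chasing [10]. To our knowledge, the best guarantee in the generality of [1] has remained $\min\{1+\rho,O(S)\}$.

This paper shows that the linear dependence on $\rho$ can be replaced by a square root. In Section III we introduce Averaging Priced Horizon Control (APHC) and prove that, for $1\le\rho\le S$, its competitive ratio is at most

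$$\sqrt{\frac\rho8\ln\frac S\rho}+O\Big(\sqrt\rho+\ln\frac S\rho\Big).$$

We also prove that, for general convex costs, no online algorithm improves on this by more than the error term. For example, at $\rho=\sqrt S$ the earlier bounds are of order at least $\sqrt S$, whereas the optimal ratio is $(\frac14+o(1))S^{1/4}\sqrt{\ln S}$. At $\rho=S$ the earlier bounds are of order $S$, whereas the optimal ratio is $\Theta(\sqrt S)$. When $\rho=O(\ln S)$, the excess $\rho$ of AFHC is already optimal up to a constant factor.

The algorithm draws on several earlier ideas. Averaging over staggered restarts comes from [1]. Averaging minimizers of a linearly perturbed work function is Sellke's functional Steiner point [8], and regularized work functions appear in [11]. Martínez-Rubio and Guzmán [12] combine regularization with perturbation to chase nested convex sets. So do Chen, Liang and Wang [13], who use integration by parts and a sum over scales to obtain ratio $O(\sqrt S)$ for nested sets in $\ell_1^S$. Our requests are not nested and our horizon is unbounded. The main new step separates small coordinates, which the regularizer stabilizes, from large ones, which the perturbation stabilizes, even though the set of large coordinates depends on the perturbation. This yields $\ln(S/\rho)$ in place of $\ln S$ and preserves the leading constant.

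## II. Model

### A. The optimization problem

We use the general formulation of [1, Section II-D]. Let $x_t\in\mathbb R_+^S$ be the active capacity in slot $t$, with $x_0=0$. The cost of a trajectory is

$$\sum_{t=1}^T h_t(x_t)+\sum_{t=1}^T d(x_{t-1},x_t),\qquad d(x,y)=\sum_s\beta_s(y_s-x_s)^+.$$

The operating cost $h_t:\mathbb R_+^S\to[0,\infty]$ accounts for energy and delay under the best routing, and infinite values encode constraints. Each $h_t$ is convex, is finite somewhere, and satisfies $h_t(x)\ge\sum_s e_{0,s}x_s$. We take it to be lower semicontinuous, so that minima are attained. All $\beta_s$ and $e_{0,s}$ are positive and known. An online algorithm chooses $x_t$ knowing $h_1,\dots,h_{t+w}$.

Write $\|\cdot\|$ for the $\ell_1$ norm. After replacing $x_s$ by $\beta_sx_s$, we have

$$d(x,y)=\|(y-x)^+\|,\qquad h_t(x)\ge\bar e\|x\|,\qquad \bar e=\frac1{(w+1)\rho}.\tag{1}$$

We use these units from now on. For $t\notin[1,T]$ we set $h_t(x)=\bar e\|x\|$.

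### B. Performance metric

An algorithm is $c$-competitive if its cost is at most $c\cdot cost(OPT)$ on every instance satisfying (1), of any length $T$, where $OPT$ is the offline optimum. Let $CR(S,w,\rho)$ be the infimum of the achievable $c$. Upper bounds on $CR$ apply to any system with parameter $\rho$. Lower bounds apply when all data centers have the same value of $\beta_s/e_{0,s}$.

Randomization against an oblivious adversary does not change $CR$. The mean trajectory of a randomized algorithm is a deterministic online algorithm, and by convexity its cost is no larger than the expected cost.

All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## III. Algorithms and results

We first explain why AFHC must be changed, then present the new algorithm, and then give the lower bounds. All proofs are in the Appendix.

### A. Averaging Fixed Horizon Control

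Fixed Horizon Control divides time into windows of $w+1$ slots and minimizes the cost within each window. AFHC averages the $w+1$ alignments of these windows. Its weakness for large $\rho$ is known [6], and a simple example shows that no better analysis is possible.

**Theorem 1.** *For every $S\ge1$, $w\ge0$ and $\rho>0$, the competitive ratio of AFHC is exactly $1+\rho$.*

The reason is that AFHC gives no value to a server that is still on when a window ends. It declines any purchase that takes more than one window to pay off.

### B. Priced Horizon Control

Our algorithm credits each plan for the capacity it holds at the end of the window. The price per unit falls as a data center accumulates capacity, and has a small random component.

Assume $1\le\rho\le S$, and put

$$L=\ln\frac S\rho,\qquad k=\lceil\sqrt L\,\rceil+4,\qquad \Lambda=\frac{L+12\ln k+8}{1-3/k},\qquad n=\lceil k\rho\rceil.$$

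Let $a=1/(k^2S)$ and $b=k^{10}/\rho$. Define $r$ on $[0,\infty)$ by $r(0)=r'(0)=0$ and

$$r''(x)=\frac1{\Lambda(x+a)}\min\Big\{1,\Big(\frac b{x+a}\Big)^{1/8}\Big\}.\tag{2}$$

Integration gives $0\le r'\le(\ln(b/a)+8)/\Lambda=1-3/k$. For a scale $M>0$, let $R_M(v)=M\sum_s r(v_s/M)$.

Let $\xi_1,\dots,\xi_S$ be independent, with density proportional to $(1-\xi^2)^{4k^2}$ on $(-1,1)$, and let $\theta_s=1-(3-\xi_s)/(2k)$. The credit for holding $v$ is $\theta\cdot v-R_M(v)$. Its marginal prices satisfy

$$\frac1k\le\theta_s-\partial_sR_M(v)\le1-\frac1k.\tag{3}$$

An *epoch* consists of $n$ consecutive windows of $w+1$ slots. Within an epoch, let $F_i(v)$ be the least cost of starting from $0$, serving the first $i$ windows, and then switching to $v$. Thus $F_0(v)=\|v\|$. Let $\omega_i=F_i(0)$, the optimal cost of those windows. Let $M_i$ be the least number $2^m$, $m\in\mathbb Z$, that is at least $\omega_i$. If $\omega_i=0$, choose $M_i>0$ arbitrarily.

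**Algorithm 1** (Priced Horizon Control: PHC)**.** *At the first slot $\tau$ of window $i$ of an epoch, for each $\theta$, minimize*

$$F_{i-1}(y_\tau)+\sum_{t=\tau}^{\tau+w}h_t(y_t)+\sum_{t=\tau+1}^{\tau+w}d(y_{t-1},y_t)+d(y_{\tau+w},v)+R_{M_i}(v)-\theta\cdot v\tag{4}$$

*over $y_\tau,\dots,y_{\tau+w},v\in\mathbb R^S_+$. Among the minimizers, take the one of least Euclidean norm. In slots $t=\tau,\dots,\tau+w$, use $x_t=\mathbb E_\theta[y_t]$.*

**Algorithm 2** (Averaging PHC: APHC)**.** *If $\rho<2\Lambda$, run AFHC. Otherwise, run one copy of PHC for each of the $n(w+1)$ ways to divide the integer time line into epochs, and use the average of their decisions.*

Everything in (4) is known at slot $\tau$, so APHC is online. It is deterministic, since $\theta$ is integrated out.

**Theorem 2.** *For every $w\ge0$ and $1\le\rho\le S$, the competitive ratio of APHC is at most*

$$\sqrt{\rho L/8}+O(\sqrt\rho+L),\qquad L=\ln(S/\rho).$$

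Informally, the regularizer makes a relative change of size $\eta$ in the allocation certify offline cost about $\eta^2/(2L)$ per unit of capacity. The idle cost certifies a further $1/\rho$ per window. The change itself costs about $\eta/2$. The worst ratio of cost paid to cost certified is $\sqrt{\rho L/8}$. The entropic part of (2) covers only small coordinates, and the random prices handle the rest.

A square-root bound also holds outside the range of Theorem 2.

**Corollary 1.** *For every $S\ge1$, $w\ge0$ and $\rho>0$,*

$$CR(S,w,\rho)\le1+O\Big(\sqrt{\rho\ln(e+S/\rho)}\Big).$$

### C. Limits on all online algorithms

The leading term of Theorem 2 cannot be reduced.

**Theorem 3.** *For every $w\ge0$ and $1\le\rho\le S$,*

$$CR(S,w,\rho)\ge\sqrt{\rho L/8}-O(\sqrt\rho+L).$$

*Consequently, if $\rho/\ln S\to\infty$ and $S/\rho\to\infty$, then, uniformly in $w$,*

$$CR(S,w,\rho)=(1+o(1))\sqrt{\frac\rho8\ln\frac S\rho}.$$

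Near the two ends of this range the error term can dominate. There we still obtain the order of the excess over $1$.

**Theorem 4.** *For every $S\ge1$, $w\ge0$ and $0<\rho\le S$,*

$$CR(S,w,\rho)=1+\Theta\Big(\min\Big\{\rho,\sqrt{\rho\ln(eS/\rho)}\Big\}\Big).$$

The main lower bound instances reveal one linear equation per window, as in the Hadamard construction of [14]. We replace the Hadamard matrix by a wide sign matrix whose columns contain a large cube in their convex hull.

## IV. Concluding Remarks

For general convex costs and $\rho\le S$, the optimal competitive ratio has two regimes. Its excess over $1$ is linear in $\rho$ until $\rho$ reaches the order of $\ln S$, and AFHC attains this order. Beyond that point the ratio grows as $\sqrt{\rho\ln(eS/\rho)}$, and APHC attains it.

Several questions remain. For $\rho>S$, our results give only $\Omega(\sqrt S)\le CR\le O(\sqrt\rho)$, and the $O(S)$ bound of [8] is better once $\rho\gg S^2$. The lower bounds use constraints that forbid spare capacity, so particular delay and energy models may admit smaller ratios. Finally, we have not optimized the constants in the error terms or studied how to evaluate the expectation in Algorithm 1 efficiently, and we claim no gain over AFHC for small systems.

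## References

[1] M. Lin, Z. Liu, A. Wierman, and L. L. H. Andrew, "Online algorithms for geographical load balancing," in *Proc. IGCC*, 2012.

[2] N. Chen, A. Agarwal, A. Wierman, S. Barman, and L. L. H. Andrew, "Online convex optimization using predictions," in *Proc. ACM SIGMETRICS*, 2015.

[3] Y. Lin, G. Goel, and A. Wierman, "Online optimization with predictions and non-convex losses," arXiv:1911.03827.

[4] Y. Li, G. Qu, and N. Li, "Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit," arXiv:1801.07780.

[5] N. Buchbinder, S. Chen, and J. Naor, "Competitive analysis via regularization," in *Proc. SODA*, 2014.

[6] M. Shi, X. Lin, and L. Jiao, "Combining regularization with look-ahead for competitive online convex optimization," in *Proc. IEEE INFOCOM*, 2021.

[7] S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, "Chasing positive bodies," arXiv:2304.01889.

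[8] M. Sellke, "Chasing convex bodies optimally," in *Proc. SODA*, 2020.

[9] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," in *Proc. SODA*, 2020.

[10] N. Christianson, "A linear lower bound for convex body chasing in every norm," arXiv:2610.32670.

[11] J. Abernethy, P. L. Bartlett, N. Buchbinder, and I. Stanton, "A regularization approach to metrical task systems," in *Proc. ALT*, 2010.

[12] D. Martínez-Rubio and C. Guzmán, "Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates," arXiv:2609.20701.

[13] Z. Chen, Y. Liang, and X. Wang, "Chasing nested convex bodies optimally," arXiv:2612.21049.

[14] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, "Chasing nested convex bodies nearly optimally," in *Proc. SODA*, 2020.

[15] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

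[16] A. Giannopoulos and M. Hartzoulaki, "Random spaces generated by vertices of the cube," *Discrete Comput. Geom.*, vol. 28, 2002.

[17] M. E. Dyer, Z. Füredi, and C. McDiarmid, "Volumes spanned by random points in the hypercube," *Random Structures & Algorithms*, vol. 3, 1992.

[18] O. Guédon, F. Krahmer, C. Kümmerle, S. Mendelson, and H. Rauhut, "On the geometry of polytopes generated by heavy-tailed random vectors," *Commun. Contemp. Math.*, vol. 24, 2022.

[19] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, vol. 36, 1989.

## Appendix

### A. Notation

The definitions give $k\ge4$, $k^2\le2L+50$ and $\Lambda\ge L+25$. Using also $(1-3/k)^{-1}\le1+12/k$, we obtain

$$L\le k^2\le2\Lambda,\qquad \Lambda=L+O(k)=O(k^2),\qquad \sqrt\Lambda=\sqrt L+O(1),\qquad k\rho\le n\le2k\rho.\tag{5}$$

If $\rho<2\Lambda$, then Theorem 2 follows from [1, Theorem 6], because $1+\rho=O(1+L)$. In the rest of its proof we assume $\rho\ge2\Lambda$. In particular, $\rho\ge k^2\ge16$.

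Fix an epoch. Each $F_i$ is finite, convex and Lipschitz on $\mathbb R_+^S$. It satisfies $F_i(v)\ge\|v\|$, since all of $v$ must be switched on. The numbers $\omega_i$ are nondecreasing. Define

$$\Phi_i^M(\theta)=\min_{v\ge0}\{F_i(v)+R_M(v)-\theta\cdot v\}.$$

The objective is strictly convex and is at least $\|v\|/k$. It therefore has a unique minimizer $v_i^M(\theta)$, and comparison with $v=0$ gives

$$\|v_i^M\|/k\le\Phi_i^M\le\omega_i.\tag{6}$$

By optimality, $\theta-\nabla R_M(v_i^M)$ is a subgradient of $F_i$, as a function on $\mathbb R^S_+$, at $v_i^M$. Subgradients are monotone, so the minimizers $v,v'$ at $\theta,\theta'$ satisfy

$$(\theta'-\theta)\cdot(v'-v)\ge(\nabla R_M(v')-\nabla R_M(v))\cdot(v'-v).\tag{7}$$

Since $r''$ is bounded away from zero on bounded sets, $v_i^M$ is Lipschitz in $\theta$. By the envelope theorem, $\nabla\Phi_i^M=-v_i^M$.

Problem (4) has value $\Phi_i^{M_i}$, and its optimal $v$ is $v_i^{M_i}$. Its minimizers exist and are bounded, by (1) and (6). The minimizer of least norm is measurable in $\theta$, being the limit of the minimizers under a vanishing quadratic penalty.

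If $\omega_i=0$, then (6) and (1) force the plan in window $i$ to be zero, whatever the scale. If $\omega_n=0$, the epoch therefore costs nothing. Otherwise, for the analysis, we give these initial windows the scale of the first window with $\omega_i>0$.

A *phase* is a maximal run of windows with the same scale. Every scale is at most $2\omega_n$, and the scales of the phases sum to at most $4\omega_n$.

For window $i$, with $M=M_i$, define the following functions of $\theta$:

$$u_i=v_{i-1}^M,\qquad v_i=v_i^M,\qquad \Delta_i=v_i-u_i,\qquad g_i=\Phi_i^M-\Phi_{i-1}^M,$$

$$D_i=R_M(v_i)-R_M(u_i)-\nabla R_M(u_i)\cdot\Delta_i\ge0.$$

Then $\nabla g_i=-\Delta_i$. Let $H_i$ be the operating cost of the plan chosen in (4), and let $V_i$ be the $\ell_1$ length of the path $y_\tau,\dots,y_{\tau+w},v_i$.

Put $v_0=0$. We have $u_i=v_{i-1}$ unless the scale changes at window $i$. In that case both vectors have norm at most $kM_{i-1}$, by (6). Hence

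$$\sum_i\|u_i-v_{i-1}\|\le8k\omega_n.\tag{8}$$

### B. Proofs of Theorem 2 and Corollary 1

The first lemma is the averaging argument of [1], applied to epochs.

**Lemma 1.** *Suppose that the cost of PHC in every epoch, counted from the state $0$, is at most $c\,\omega_n$. Then APHC is $c(1+1/k)$-competitive.*

*Proof:* Let $x^*$ be optimal, extended by zero outside $[1,T]$. For an epoch starting at $\tau$, the triangle inequality shows that $\omega_n$ is at most the cost of $x^*$ in that epoch plus $\|x^*_{\tau-1}\|$.

Since $d(x,y)\le d(0,y)$, joining the epochs of one copy adds no cost. Restricting its trajectory to $[1,T]$ adds none either. Each $\tau$ starts an epoch in exactly one copy. By convexity and (1),

$$cost(APHC)\le c\Big(cost(OPT)+\frac{\sum_t\|x_t^*\|}{n(w+1)}\Big)\le c\Big(1+\frac\rho n\Big)cost(OPT).\qquad∎$$

Next we show what the increase $g_i$ of the potential pays for.

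**Lemma 2.** *For every $\theta$:*

*(a) $g_i\ge H_i+V_i/k+D_i$.*

*(b) $g_i\ge\|v_i\|/\rho+D_i$.*

*(c) The sum of $g_i$ over a phase of scale $M$ is at most $M$. The sum over the epoch is at most $(1+8/k)\omega_n$.*

*Proof:* (a) Let $p=\theta-\nabla R_{M_i}(u_i)$, and let $W$ be the switching cost along $y_\tau,\dots,y_{\tau+w},v_i$. Substitute the subgradient inequality $F_{i-1}(y_\tau)\ge F_{i-1}(u_i)+p\cdot(y_\tau-u_i)$ into (4), and subtract $\Phi_{i-1}^{M_i}$. This gives

$$g_i\ge H_i+W+p\cdot(y_\tau-u_i)+D_i-p\cdot\Delta_i=H_i+D_i+W-p\cdot(v_i-y_\tau).$$

A step that changes coordinate $s$ by $\zeta$ contributes $\zeta^+-p_s\zeta$ to the last two terms. By (3), this is at least $|\zeta|/k$.

(b) Some slot $t$ of the window has $h_t(y_t)\le H_i/(w+1)$, and hence $\|y_t\|\le\rho H_i$. Thus $\|v_i\|\le\rho H_i+V_i\le\rho(H_i+V_i/k)$. Now apply (a).

(c) Within a phase the sum telescopes, and (6) bounds it by $M$. Suppose that the scale rises from $M'$ to $M$ at window $i$. Since $r''(x)\le1/(\Lambda x)$, we have $r'(x/M')-r'(x/M)\le\ln(M/M')/\Lambda$. Also $\|u_i\|\le kM'$. Therefore

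$$\Phi_{i-1}^{M'}-\Phi_{i-1}^M\le R_{M'}(u_i)-R_M(u_i)\le\frac{kM'}\Lambda\ln\frac M{M'}\le\frac{kM}\Lambda\le\frac{2M}k.$$

These corrections total at most $8\omega_n/k$. The remaining terms telescope to $\Phi_n^{M_n}\le\omega_n$. ∎

**Lemma 3.** *The cost of PHC in the epoch is at most $\frac12\sum_i\|\mathbb E\Delta_i\|+O(k)\omega_n$.*

*Proof:* By convexity and Lemma 2, the operating cost is at most $\sum_i\mathbb EH_i\le3\omega_n$.

Insert the point $\mathbb Ev_i$ into the trajectory after each window $i$. This cannot decrease the switching cost. The resulting path starts at $0$, so its switching cost is half its length plus $\frac12\|\mathbb Ev_n\|$, and $\|\mathbb Ev_n\|\le k\omega_n$. The part from $\mathbb Ev_{i-1}$ to $\mathbb Ev_i$ has length at most

$$\|\mathbb E(y_\tau-v_{i-1})\|+\mathbb EV_i\le\|\mathbb E\Delta_i\|+\mathbb E\|u_i-v_{i-1}\|+2\mathbb EV_i.$$

Sum over $i$, using (8) and $\sum_iV_i\le k\sum_ig_i\le3k\omega_n$. ∎

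To bound $\|\mathbb E\Delta_i\|$, we sort the coordinates by size. Let $\chi(z)=\cos^2(\pi z/2)$ for $|z|\le1$, and $\chi(z)=0$ otherwise. Define

$$\phi_j(x)=\chi\Big(\ln\frac{x+a}b+2-j\Big)\quad(j\ge1),\qquad \phi_0=1-\sum_{j\ge1}\phi_j.$$

These functions form a $C^1$ partition of unity on $[0,\infty)$. If $\phi_j(x)\ne0$, then $x+a\le be^{j-1}$. For $j\ge1$, both $\phi_j$ and $\phi_j'$ vanish unless $be^{j-3}\le x+a\le be^{j-1}$, and $|\phi_j'(x)|\le2/(x+a)$.

Choose $\sigma_i\in\{\pm1\}^S$, not depending on $\theta$, with $\sigma_i\cdot\mathbb E\Delta_i=\|\mathbb E\Delta_i\|$. Set

$$X_{ij}=\sum_s\sigma_{i,s}\,\phi_j(u_{i,s}/M_i)\,\Delta_{i,s},\qquad\text{so that}\qquad\|\mathbb E\Delta_i\|=\sum_{j\ge0}\mathbb EX_{ij}.\tag{9}$$

When working within one phase, we may take its scale to be $1$. Indeed, replacing $F_i(v)$ by $F_i(Mv)/M$ divides $u_i$, $v_i$, $g_i$, $D_i$ and $X_{ij}$ by $M$.

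**Lemma 4.** *For every $j\ge0$ and $0<\eta\le1$,*

$$|X_{ij}|\le\frac{\Lambda e^{j/8}}\eta D_i+\frac{\eta(1+\eta)}2\Big(\|u_i\|+\frac{M_i}{k^2}\Big).$$

*Proof:* Take $M_i=1$, and consider a coordinate with $\phi_j(u_{i,s})\ne0$. Put $\alpha=u_{i,s}+a$ and $\alpha'=v_{i,s}+a$. Its contribution to $D_i$ is

$$D_{i,s}=\int_\alpha^{\alpha'}(\alpha'-y)\,r''(y-a)\,dy.$$

For $a\le y\le e\alpha$ we have $y\le be^j$, and so $r''(y-a)\ge1/(\Lambda e^{j/8}y)$. If $\alpha'\ge\alpha$, it follows that

$$\Lambda e^{j/8}D_{i,s}\ge\int_\alpha^{\alpha e^\eta}(\alpha'-y)^+\frac{dy}y\ge\eta|\Delta_{i,s}|-\alpha(e^\eta-1-\eta).$$

If $\alpha'<\alpha$, then similarly

$$\Lambda e^{j/8}D_{i,s}\ge\int_{\alpha e^{-\eta}}^\alpha(y-\alpha')^+\frac{dy}y\ge\eta|\Delta_{i,s}|-\alpha(e^{-\eta}-1+\eta).$$

In both cases the factor multiplying $\alpha$ is at most $\eta^2(1+\eta)/2$. Divide by $\eta$ and sum over $s$, using $aS=1/k^2$. ∎

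The small coordinates produce the leading term.

**Lemma 5.** *For every $\theta$,* $\ \sum_i|X_{i0}|\le\big(\sqrt{\Lambda\rho/2}+\Lambda\big)(1+20/k)\,\omega_n$.

*Proof:* Apply Lemma 4 with $\eta=\sqrt{2\Lambda/\rho}\le1$. Then $\Lambda/\eta=\eta\rho/2=\sqrt{\Lambda\rho/2}$, so

$$|X_{i0}|\le(1+\eta)\sqrt{\Lambda\rho/2}\,\Big(D_i+\frac{\|u_i\|}\rho+\frac{M_i}{k^2\rho}\Big).$$

The prefactor equals $\sqrt{\Lambda\rho/2}+\Lambda$. By Lemma 2(b,c) and (8), the last bracket sums to at most

$$\Big(1+\frac8k+\frac{8k}\rho+\frac{2n}{k^2\rho}\Big)\omega_n\le\Big(1+\frac{20}k\Big)\omega_n.\qquad∎$$

For the large coordinates, fix $j\ge1$ and a window $i$, and take $M_i=1$. Define the Lipschitz vector field $f_s(\theta)=\sigma_{i,s}\phi_j(u_{i,s}(\theta))$. Then $X_{ij}=-f\cdot\nabla g_i$.

By (6), $\sum_s(u_{i,s}+a)\le2k$. Hence, for every $\theta$, at most

$$N_j=\frac{2k}{be^{j-3}}=2e^{3-j}k^{-9}\rho$$

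coordinates of $u_i$ lie in the support of $\phi_j$. If $N_j<1$, then $X_{ij}=0$, so we assume $N_j\ge1$.

Write the density of $\theta_s$ as $e^{-U}$, and let

$$Z=\sum_s\big(U'(\theta_s)f_s-\partial_sf_s\big).$$

The density vanishes to order $4k^2$ at the ends of its support, so the integrations by parts below have no boundary terms. In particular, for every Lipschitz function $\psi$,

$$\mathbb E[f\cdot\nabla\psi]=\mathbb E[\psi Z].\tag{10}$$

**Lemma 6.** $\ \mathbb EZ^2=O(k^{-5}\rho\,e^{-3j/4})$.

*Proof:* Let $J$ be the Jacobian of $f$. We use the following form of the Skorokhod isometry (see [15] for the Gaussian case):

$$\mathbb EZ^2=\mathbb E\sum_sU''(\theta_s)f_s^2+\mathbb E\operatorname{tr}(J^2).\tag{11}$$

For smooth $f$, one integration by parts gives

$$\mathbb EZ^2=\mathbb E[f\cdot\nabla Z]=\mathbb E\sum_sU''(\theta_s)f_s^2+\mathbb E\sum_{s,s'}f_s\big(U'(\theta_{s'})\partial_sf_{s'}-\partial_s\partial_{s'}f_{s'}\big).$$

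A second, in $\theta_{s'}$, turns the last expectation into $\mathbb E\sum_{s,s'}\partial_{s'}f_s\,\partial_sf_{s'}$. This proves (11) for smooth $f$. For Lipschitz $f$, extend it to $\mathbb R^S$ and mollify. The fields converge uniformly, their Jacobians converge boundedly almost everywhere, and $(U')^2$ and $U''$ are integrable. So (11) passes to the limit.

*The first term.* Let $q=k^2$. Differentiation gives $0\le U''\le64k^4(1-\xi^2)^{-2}$. Put $I_m=\int_{-1}^1(1-\xi^2)^m\,d\xi$. Since $(1-\xi^2)^2\ge1-2\xi^2$, integration over $|\xi|\le1/\sqrt2$ shows that $I_{4q}\ge I_{2q}/\sqrt2$. Thus

$$\mathbb E(1-\xi^2)^{-2q}=I_{2q}/I_{4q}\le\sqrt2.$$

We have $|f_s|\le1$, and at most $N_j$ of the $f_s$ are nonzero. Hölder's inequality, applied jointly in $\theta$ and $s$, gives

$$\mathbb E\sum_sU''(\theta_s)f_s^2\le64k^4N_j\big(\sqrt2\,S/N_j\big)^{1/q}\le64k^4N_j\big(e^Lk^9e^j\big)^{1/q}=O(k^4N_je^{j/16}).$$

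The last step uses $q\ge L$, $q\ge16$ and $k^{9/k^2}\le e$.

*The second term.* Let $G$ be the Jacobian of $u_i$. It is symmetric almost everywhere, because $u_i$ is a Lipschitz gradient. Let $Q=\operatorname{diag}(r''(u_{i,s}))$. Letting $\theta'\to\theta$ along each direction in (7) gives $G\succeq GQG$. Hence $\tilde G=Q^{1/2}GQ^{1/2}$ satisfies $\tilde G\succeq\tilde G^2$, and its eigenvalues lie in $[0,1]$.

Let $B=\operatorname{diag}\big(\sigma_{i,s}\phi_j'(u_{i,s})/r''(u_{i,s})\big)$. Then $J=BQG=Q^{1/2}B\tilde GQ^{-1/2}$. The matrix $B$ has at most $N_j$ nonzero entries, each of magnitude at most $2\Lambda e^{j/8}$. In terms of the Frobenius norm,

$$\operatorname{tr}(J^2)=\operatorname{tr}\big((B\tilde G)^2\big)\le\|B\tilde G\|_F^2\le\|B\|_F^2\le4\Lambda^2N_je^{j/4}.$$

Both terms of (11) are therefore $O(k^4N_je^{j/4})$. Substituting $N_j$ completes the proof. ∎

**Lemma 7.** $\ \sum_i\sum_{j\ge1}|\mathbb EX_{ij}|=O(\sqrt\rho)\,\omega_n$.

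*Proof:* Consider a phase, scaled so that $M=1$, and an index $j\ge1$ with $N_j\ge1$. Put $\eta=k^2e^{j/4}/\sqrt\rho$. Since $e^j\le2e^3k^{-9}\rho$, we have $\eta^4\le2e^3/(k\rho)<1$.

On the event $g_i\ge\eta^2$, Lemma 4 and $D_i\le g_i$ give

$$|X_{ij}|\le\frac{\Lambda e^{j/8}}\eta g_i+2k\eta\le\frac{\Lambda e^{j/8}+2k}\eta\,g_i=O(\sqrt\rho\,e^{-j/8})\,g_i.$$

For the complementary event, let $\psi=\min\{g_i,\eta^2\}$. Its gradient is $\mathbf 1\{g_i<\eta^2\}\nabla g_i$ almost everywhere, and $\psi^2\le\eta^2g_i$ because $g_i\ge0$. By (10), Cauchy–Schwarz and Lemma 6,

$$\big|\mathbb E[X_{ij}\mathbf 1\{g_i<\eta^2\}]\big|=|\mathbb E[\psi Z]|\le\eta\sqrt{\mathbb Eg_i\;\mathbb EZ^2}=O(k^{-1/2}e^{-j/8})\sqrt{\mathbb Eg_i}.$$

Over the phase, $\sum_i\mathbb Eg_i\le1$ by Lemma 2(c). Hence also $\sum_i\sqrt{\mathbb Eg_i}\le\sqrt n\le\sqrt{2k\rho}$. The two events together contribute $O(\sqrt\rho\,e^{-j/8})$.

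Summing over $j$ and restoring the scale gives $O(\sqrt\rho)M$ for the phase. The scales sum to at most $4\omega_n$. ∎

*Proof of Theorem 2:* By Lemmas 1, 3, 5 and 7 and equation (9), the competitive ratio is at most

$$\Big(1+\frac1k\Big)\Big[\Big(\sqrt{\frac{\Lambda\rho}8}+\frac\Lambda2\Big)\Big(1+\frac{20}k\Big)+O(\sqrt\rho+k)\Big].$$

By (5), $\sqrt\Lambda=\sqrt L+O(1)$, $\sqrt\Lambda/k=O(1)$ and $\Lambda=O(L+1)$. Also $k\le\sqrt\rho$. The expression is therefore $\sqrt{\rho L/8}+O(\sqrt\rho+L)$. ∎

*Proof of Corollary 1:* If $\rho\le\ln(e+S/\rho)$, the bound $1+\rho$ of AFHC suffices. Otherwise $\rho>1$. If also $\rho\le S$, then $L\le\rho$, so $L\le\sqrt{\rho L}$, and Theorem 2 gives the claim.

If $\rho>S$, add dummy coordinates with operating cost $\bar ex_s$ until the dimension is $\lceil\rho\rceil$. This leaves the offline optimum unchanged and makes $L\le\ln2$. Theorem 2 gives ratio $O(\sqrt\rho)$, and discarding the dummy coordinates adds no cost. ∎

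### C. Hard instances: proofs of Theorems 1, 3 and 4

*Proof of Theorem 1:* The upper bound is [1, Theorem 6]. For the lower bound, use one data center and force the other coordinates to be zero. Let $h_t(x)=\bar ex+c(1-x)^+$ for $1\le t\le T$, where $\bar e<c<\bar e+1/(w+1)$.

A plan that starts at $0$ and reaches a maximum $\mu>0$ pays at least $\mu$ for switching. Within one window it saves at most $(w+1)(c-\bar e)\mu<\mu$. So AFHC stays at $0$ and pays $cT$, whereas $x_t\equiv1$ costs $1+\bar eT$. Let $T\to\infty$, and then let $c/\bar e\to1+\rho$. ∎

The other lower bounds need a suitable sign matrix. Up to the constant in the size of the cube, its existence is known [16]. To obtain the constant, we combine a halfspace estimate in the manner of [17] with a VC argument as in [18].

We use the $\varepsilon$-net theorem [19] in the following form. There is an absolute constant $C_0$ such that, for every distribution $P$ on a finite subset of $\mathbb R^m$ and every $0<\delta\le1/2$, some set of at most $C_0(m/\delta)\ln(1/\delta)$ points of that subset meets every open halfspace of $P$-measure at least $\delta$.

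Let $\Sigma=\{x\in\mathbb R_+^S:\|x\|=1\}$.

**Lemma 8.** *There is an absolute constant $C_1\ge1$ with the following property. Let $m\ge1$ be an integer, let $0<\gamma\le1/2$, and put $\lambda=\gamma\sqrt m$. If*

$$\ln\frac Sm\ge\frac{\lambda^2}2(1+\gamma^2)+C_1(\lambda+1),\tag{12}$$

*then there is a matrix $A\in\{\pm1\}^{m\times S}$ such that, for every $\epsilon\in\{\pm1\}^m$, some $x\in\Sigma$ satisfies $Ax=\gamma\epsilon$.*

*Proof:* Let $P_0$ be the uniform distribution on $\{\pm1\}^m$. We claim that, for every $\epsilon$ and every $y\ne0$,

$$P_0\{X:y\cdot(X-\gamma\epsilon)>0\}\ge\delta:=\frac1{24}\exp\Big(-\frac{\lambda^2}2(1+\gamma^2)-6\lambda\Big).\tag{13}$$

By symmetry, take $\epsilon=(1,\dots,1)$. Under $P_\gamma$, let the coordinates of $X$ be independent signs of mean $\gamma$, and put $Y=y\cdot(X-\gamma\epsilon)$.

Each $X_l-\gamma$ has variance at least $3/4$ and magnitude at most $3/2$. Its fourth moment is thus at most three times its squared variance, and so $\mathbb EY^4\le3(\mathbb EY^2)^2$. Hölder's inequality gives $(\mathbb E|Y|)^2\ge\mathbb EY^2/3$. Since $\mathbb EY=0$,

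$$P_\gamma(Y>0)\ge\frac{(\mathbb EY^+)^2}{\mathbb EY^2}\ge\frac1{12}.$$

Under $P_\gamma$, the log-likelihood ratio $\ln(P_\gamma(X)/P_0(X))=\sum_l\ln(1+\gamma X_l)$ has mean

$$m\sum_{l\ge1}\frac{\gamma^{2l}}{2l(2l-1)}\le\frac{\lambda^2}2(1+\gamma^2).$$

Its variance is $m(1-\gamma^2)\operatorname{artanh}^2\gamma\le4\lambda^2/3$. By Chebyshev's inequality, it exceeds its mean by more than $6\lambda$ with probability at most $1/27$. Since $1/12-1/27>1/24$, changing measure proves (13).

Take a net for $P_0$ with this $\delta$. Since $\ln\ln(1/\delta)=O(\lambda+1)$, condition (12) with $C_1$ large ensures that the net has at most $S$ points. Use them as the columns of $A$, repeating points if necessary. If some $\gamma\epsilon$ lay outside their convex hull, a separating hyperplane would give a halfspace of the form (13) that misses the net. ∎

**Lemma 9.** *Under the hypotheses of Lemma 8, for every $w\ge0$ and $\rho>0$,*

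$$CR(S,w,\rho)\ge1+\frac{\lambda\sqrt m\,\rho}{2(\rho+m+1)}.$$

*Proof:* Use windows $0,\dots,m$, each of $w+1$ slots. Let $K_0=\Sigma$ and $K_i=\{x\in\Sigma:A_ix=\gamma\epsilon_i\}$, where $A_i$ is row $i$ of $A$. Throughout window $i$, let $h_t=\bar e$ on $K_i$ and $h_t=\infty$ elsewhere.

Let $x^{(i)}$ be the algorithm's decision in the first slot of window $i$. It must lie in $K_i$, and it is made before window $i+1$ is visible. We can therefore choose the signs successively so that $\epsilon_{i+1}A_{i+1}x^{(i)}\le0$. Then

$$\|x^{(i+1)}-x^{(i)}\|\ge|A_{i+1}(x^{(i+1)}-x^{(i)})|\ge\gamma.$$

Both points have norm $1$, so moving between them costs at least $\gamma/2$. The algorithm pays at least $1+(m+1)/\rho+m\gamma/2$. By Lemma 8, a single point lies in every $K_i$, so $cost(OPT)\le1+(m+1)/\rho$. ∎

*Proof of Theorem 3:* If $\rho<16L$, then $\sqrt{\rho L/8}=O(L)$ and there is nothing to prove. Otherwise let

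$$\kappa=\frac L\rho\le\frac1{16},\qquad m=\lfloor\rho\rfloor,\qquad\lambda=\sqrt{\frac{2L}{1+4\kappa}}-2C_1.$$

If $\lambda\le0$, then $L=O(1)$ and the claim is again trivial. Otherwise $\gamma^2=\lambda^2/m\le4\kappa\le1/4$. The right side of (12) is at most $\frac12(1+4\kappa)(\lambda+2C_1)^2=L\le\ln(S/m)$. So Lemma 9 applies, and

$$CR(S,w,\rho)\ge\frac{\lambda\rho\sqrt{\rho-1}}{2(2\rho+1)}\ge\frac{\lambda\sqrt\rho}4-\frac\lambda{2\sqrt\rho}.$$

Here $\lambda\le\sqrt\rho$ and $\lambda\ge\sqrt{2L}(1-2\kappa)-2C_1$. Since $\kappa\sqrt{\rho L}\le L$, the bound is at least $\sqrt{\rho L/8}-O(\sqrt\rho+L)$.

For the last assertion, $L\to\infty$ and $L/\rho\to0$, so $\sqrt\rho+L=o(\sqrt{\rho L})$. Combine this with Theorem 2. ∎

*Proof of Theorem 4:* The upper bound follows from [1, Theorem 6] and Corollary 1. For the lower bound, put $c_1=e^{-2C_1-1}$.

Suppose first that $\rho\ge1/c_1$. Let $m=\lfloor c_1\rho\rfloor\ge c_1\rho/2$ and $\lambda^2=(c_1/8)\min\{\rho,1+L\}$. Then $\gamma^2\le1/4$. The right side of (12) is at most

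$$(1+C_1)\lambda^2+2C_1\le1+L+2C_1\le\ln(S/m).$$

Lemma 9 gives

$$CR(S,w,\rho)-1\ge\lambda\sqrt m/6=\Omega\big(\min\{\rho,\sqrt{\rho(1+L)}\}\big).$$

Now suppose that $\rho<1/c_1$. Use one data center with $x\in[0,1]$, force the other coordinates to be zero, and let $T=w+3$. The operating cost is $\bar e$ in every slot, plus $x/2$ in slot $2$. Slot $1$ requires $x=1$. Slot $w+3$ may or may not require $x=1$, and the algorithm must choose $x_2$ before learning which.

If $x_2\ge1/2$, omit the final requirement. The algorithm then pays at least $x_2/2\ge1/4$ more than the optimum. If $x_2<1/2$, impose it. The algorithm then pays at least $x_2/2+(1-x_2)-1/2\ge1/4$ more than the trajectory $x_t\equiv1$.

In both cases $cost(OPT)\le3/2+3/\rho$. Hence $CR(S,w,\rho)-1\ge\min\{\rho,1\}/18$, which is $\Omega(\rho)$ in this range. ∎
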